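\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[vlined,linesnumbered,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xf}{X_\mathrm{free}}
\newcommand{\Xg}{X_\mathrm{goal}}
\newcommand{\xinit}{x_\mathrm{init}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Cl}{cl}
\DeclareMathOperator{\Int}{int}

\title{A Short Proof of the Asymptotic Optimality\\
of Rapidly-exploring Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2010, Karaman and Frazzoli gave the first asymptotic optimality
theorem for the Rapidly-exploring Random Graph (RRG). Their proof and its
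later refinements cover a reference path with shrinking balls and study
which of the balls are occupied. The first contribution of this paper is
a shorter proof: waypoints on the reference path are rounded to their
nearest samples, and one tail bound controls both the edges and the cost
of the resulting polygon. Second, a variant that uses no union bound is
shown to give the theorem for every positive constant in the connection
radius $r_n$, and indeed whenever $n r_n^d\to\infty$. Third, the original
assumptions are examined. As printed they are inconsistent, and the
theorem is proven here in forms that apply to the intended costs,
including path length. No result on random geometric graphs or on motion
planning is invoked.
\end{abstract}

\section{Introduction}\label{section:introduction}

A motion planner must take a robot from a given state to a goal region
without meeting an obstacle. Exact solution is PSPACE-hard in
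general~\cite{reif}, so practical planners settle for guarantees that
hold in the limit of long running time. This paper concerns the proof of
one such guarantee: that the cost of the solution tends to the optimum.

\subsection{Sampling-Based Algorithms}

Probabilistic roadmaps~\cite{prm} and Rapidly-exploring Random Trees
(RRTs)~\cite{rrt} represent the free space by a graph on random points.
The RRT grows by steering from its nearest vertex toward each new sample,
so its vertices are not independent. Kleinbort et al.~\cite{kleinbort}
handled this dependence with a chain of balls of fixed size, which the
tree occupies one after another. The RRG has the same vertices as the
RRT, and also joins each new vertex to those within a radius $r_n$ of
order $(\log n/n)^{1/d}$.

\subsection{Optimal Motion Planning}

The main positive result of Karaman and Frazzoli~\cite[Theorem~15]{kf10}
is that the best cost in the RRG tends to the optimum almost surely,
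provided that the constant $\gamma$ in the radius exceeds an explicit
threshold $\gamma_L$. The proof takes seven lemmas. It uses a sequence of
reference paths of vanishing clearance, a covering of each by balls, and
summable bounds on conditional probabilities. The journal
version~\cite{kf11} recasts the assumptions in terms of clearance and the
bounded variation norm.

The delicate point is that a path through a chain of occupied balls may
zigzag, and so be much longer than the reference path. The simplest
complete treatment known to the author is that of Janson et
al.~\cite{fmt}, in the form given by Solovey et al.~\cite{revisit}. (The
latter is written for RRT$^*$; its time windows are unnecessary for the
RRG.) It uses two concentric families of balls, shows that all the large
ones and most of the small ones are occupied, bounds the length of an
edge in three cases, and balances four auxiliary constants.

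Several other works are close to the present one. Moving waypoints to
nearby samples is the usual method for deterministic
sampling~\cite{deterministic,nets}, where each displacement is bounded by
the worst case. For random samples the worst displacement is comparable
to $r_n$, and that bound does not give optimality. Dobson et
al.~\cite{dobson} estimate moments of the length of a path through a
chain of disjoint balls, for an enlarged radius. For radii of order
$n^{-1/d}$, Solovey and Kleinbort~\cite{critical} obtain path lengths
within a constant factor of the optimum from continuum percolation. Dubin
et al.~\cite{giant} determine the asymptotic distances in the giant
component of a random geometric graph by first-passage percolation.

\subsection{Statement of Contributions}

The proof given here moves each waypoint to its \emph{nearest} sample.
The mean displacement is of order $n^{-1/d}$, which is much smaller than
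$r_n$. If the spacing of the waypoints lies between these two scales, the
rounded polygon belongs to the graph with high probability, while the
\emph{sum} of all displacements tends to zero. Both facts are read off a
single inequality, evaluated once and integrated once. This removes the
two families of balls, the count of empty balls, the case analysis, and
the auxiliary constants. It also treats all continuous costs at once,
whether additive or not.

A second construction lets a waypoint that finds no nearby sample try
again at a finer scale. The unsuccessful waypoints die out, as in a
subcritical branching process. This dispenses with the union bound as
well, and with it the threshold $\gamma_L$ and the logarithm in the
radius. To the author's knowledge, this construction and its conclusion
for the RRG are new.

Three ingredients are borrowed. The norm on paths comes
from~\cite{kf11}. Working with convergence in probability
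follows~\cite{fmt}; it suffices here because the best cost is monotone,
as noted in~\cite{kf10}. The treatment of steering is that
of~\cite{kleinbort}, used for the same purpose
in~\cite{critical,revisit}, and its proof is included. The statements
of~\cite{kf10} about RRT, RRT$^*$, and running time are not addressed.

\subsection{Paper Organization}

Section~\ref{section:notation} fixes notation and states the problem, and
Section~\ref{section:algorithms} describes the RRG. The theorems and
their assumptions are in Section~\ref{section:analysis}, and
Section~\ref{section:conclusion} concludes. Proofs are collected in the
Appendix, whose first part is the whole proof of the main theorem.

\section{Preliminary Material}\label{section:notation}

\subsection{Notation}

The Euclidean norm is written $|\cdot|$, the closed ball with center $x$
and radius $r$ is $\Ball_{x,r}$, Lebesgue measure is $\mu$, and
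$\zeta_d=\mu(\Ball_{0,1})$.

A \emph{path} is a Lipschitz map $\sigma:[0,1]\to\mathbb{R}^d$; every
curve of finite length has such a parametrization. Paths are compared in
the norm
$$
\|\sigma\|=|\sigma(0)|+\int_0^1|\dot\sigma(t)|\,dt ,
$$
which dominates $\max_t|\sigma(t)|$. A \emph{polygon} is a path that is
affine between given times $0=t_0<\dots<t_m=1$. Its values at these times
are its \emph{corners}, which may be collinear or coincide, and the
pieces between them are its \emph{sides}. Let $\sigma^{(m)}$ be the
polygon with corners $\sigma(j/m)$ at the times $j/m$. Two elementary
facts will be used.

\begin{itemize}
\item[(P1)] Moving one corner by a vector $w$ changes a polygon by at
most $2|w|$ in norm. Indeed, the change is $w$ times a tent function of
height one.
\item[(P2)] $\|\sigma^{(m)}-\sigma\|\to0$ as $m\to\infty$. Indeed, the
derivative of $\sigma^{(m)}$ is the average of $\dot\sigma$ on each
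interval $[(j-1)/m,j/m]$, and these averages of an integrable function
converge to it in $L^1$.
\end{itemize}

\subsection{Problem Formulation}

As in~\cite{kf10}, the state space $X\subset\mathbb{R}^d$, $d\ge2$, is
bounded, connected and open, the obstacle region
$X_\mathrm{obs}\subset X$ is open, and $\Xf=X\setminus X_\mathrm{obs}$.
An initial state $\xinit\in\Xf$ and a nonempty open goal region
$\Xg\subset\Xf$ are given. A path is \emph{feasible} if it goes from
$\xinit$ to $\Xg$ within $\Xf$. It is \emph{clear} if it lies in the
interior of $\Xf$.

The cost $c$ assigns a positive number to each nonconstant path in
$\Cl(\Xf)$, and depends only on its arc-length parametrization. Constant
paths are left out of all infima.

\begin{problem}[Optimal planning]
Let $c^*$ be the infimum of $c$ over the paths in $\Cl(\Xf)$ from
$\xinit$ to $\Xg$. Produce feasible paths whose costs tend to $c^*$.
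\end{problem}

\section{Algorithms}\label{section:algorithms}

The RRG of~\cite{kf10} is built from the following procedures.

\emph{Sampling:} The samples $\xi_1,\xi_2,\dots$ are independent and
uniform on $\Xf$. A ball of radius $t$ inside $\Xf$ thus has probability
$\alpha t^d$, where $\alpha:=\zeta_d/\mu(\Xf)$.

\emph{Steering:} For a fixed $\eta>0$, ${\tt Steer}(v,\xi)$ is the point
of $\Ball_{v,\eta}$ closest to $\xi$.

\emph{Near Vertices:} When the graph has $n$ vertices, connections are
attempted within the radius
\begin{equation}\label{eq:radius}
r_n=\min\Big\{\Big(\frac{\gamma}{\zeta_d}\,\frac{\log n}{n}\Big)^{1/d},
\ \eta\Big\}.
\end{equation}

\begin{algorithm}
$V\leftarrow\{\xinit\}$, with no edges\;
\For{$i=1,2,\dots$}{
  $v\leftarrow$ a vertex nearest to $\xi_i$\;
  $x\leftarrow{\tt Steer}(v,\xi_i)$\;
  \If{$[v,x]\subset\Xf$}{
    join $x$, in both directions, to $v$ and to each $w\in V$ with
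    $|w-x|\le r_{|V|}$ and $[w,x]\subset\Xf$\;
    $V\leftarrow V\cup\{x\}$\;
  }
}
\caption{RRG}
\end{algorithm}

Let $G_i$ be the graph after iteration $i$. A \emph{path of} $G_i$ is a
polygon whose corners are vertices, consecutive ones being equal or
adjacent. A \emph{path of the RRG} is a path of some $G_i$.

Put $s_n=\min\{r_2,\dots,r_n\}$. For the radii~\eqref{eq:radius},
$s_n=r_n$ when $n\ge4$. The radii enter the analysis only through the
following property.

\begin{itemize}
\item[(E)] Distinct vertices $x,w$ of $G_n$ are adjacent whenever
$|x-w|\le s_n$ and $[x,w]\subset\Xf$.
\end{itemize}

To see this, note that the later of the two was added to a graph with
$k\le n$ vertices. If $k=1$, the earlier one was its nearest vertex, and
otherwise $r_k\ge s_n$.

\section{Analysis}\label{section:analysis}

\subsection{Asymptotic Optimality}

Let $\Y_i$ be the infimum of the costs of the feasible paths of $G_i$,
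with $\inf\emptyset=\infty$. Since edges are never removed, $\Y_i$
decreases to a limit $\Y_\infty\ge c^*$.

\begin{assumption}[Continuity of the Cost]\label{assumption:cost}
The function $c$ is continuous with respect to $\|\cdot\|$.
\end{assumption}

\begin{assumption}[Robust Optimum]\label{assumption:robust}
Clear feasible paths exist, and the infimum of their costs is $c^*$.
\end{assumption}

Assumption~\ref{assumption:cost} is weaker than the cost assumptions
of~\cite{kf10}. Assumption~\ref{assumption:robust} is a clearance
condition of the kind used in~\cite{kf11,fmt,revisit}, and allows optimal
paths to touch the obstacles. Section~\ref{section:original} compares
both with the original assumptions, and gives a version of the theorem in
which Assumption~\ref{assumption:robust} is not presupposed.

\begin{theorem}\label{theorem:main}
Suppose that Assumptions~\ref{assumption:cost}
and~\ref{assumption:robust} hold and that
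$\gamma>\gamma_L:=2^d(1+1/d)\,\mu(\Xf)$. Then, for every $\eta>0$,
$$
\PP\Big(\Big\{\lim_{i\to\infty}\Y_i=c^*\Big\}\Big)=1 .
$$
\end{theorem}

\subsection{Smaller Connection Radii}

The lower bound on $\gamma$ serves to make all the waypoints find nearby
samples at the same time. An incremental algorithm does not need this,
since a gap left at one stage can be closed later.

\begin{theorem}\label{theorem:radius}
Under Assumptions~\ref{assumption:cost} and~\ref{assumption:robust},
$\Y_i\to c^*$ almost surely for every $\gamma>0$. The same is true
if~\eqref{eq:radius} is replaced by any deterministic radii such that
$r_n>0$ for $n\ge2$ and $n r_n^d\to\infty$.
\end{theorem}

\subsection{On the Original Assumptions}\label{section:original}

Besides feasibility, Theorem~15 of~\cite{kf10} assumes the following
(Assumptions~12--14 there). Here $\bar\sigma$ is the constant-speed
parametrization of $\sigma$ on $[0,1]$, and the first two conditions are
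read on all paths that have a cost.

\begin{itemize}
\item[(A)] The cost is additive under concatenation.
\item[(L)] For some $\kappa$ and all $\sigma,\pi$,
$$|c(\sigma)-c(\pi)|\le\kappa\max_\tau|\bar\sigma(\tau)-\bar\pi(\tau)|.$$
\item[(S)] For some $\delta>0$, each point of $\Xf$ belongs to a closed
ball of radius $\delta$ contained in $\Xf$.
\end{itemize}

\begin{lemma}\label{lemma:assumptions}
(i) Assumption~\ref{assumption:cost} follows from (L). It also holds for
the line integral of any continuous $g:\Cl(\Xf)\to(0,\infty)$, and in
particular for length.

(ii) No positive cost satisfies both (A) and (L).

(iii) There is a feasible instance satisfying (S) in which, almost
surely, the RRG never reaches the goal.
\end{lemma}

By (ii), the printed statement is true, but vacuously. By (iii), it
becomes false if either (A) or (L) is dropped, since length satisfies (A)
and a constant cost satisfies (L). A version with content must therefore
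ask for something other than (S) alone.

The proof in~\cite{kf10} takes $\xinit$ to be away from the obstacles and
appeals to (S) for clear paths whose costs tend to $c^*$. That claim is
Assumption~\ref{assumption:robust}, so Theorem~\ref{theorem:main} covers
every instance in which this step is valid. One may also keep (S) and
exclude cusps, which are responsible for (iii).

\begin{assumption}[Spacing without Cusps]\label{assumption:cone}
Condition (S) holds, and each point of $\partial\Xf$ is the apex of a
truncated open circular cone disjoint from $\Xf$.
\end{assumption}

\begin{theorem}\label{theorem:spacing}
Suppose that Assumptions~\ref{assumption:cost}
and~\ref{assumption:cone} hold and that a feasible path exists. Then
$\Y_i\to c^*$ almost surely, for all radii allowed in
Theorem~\ref{theorem:radius}. The initial state may lie on
$\partial\Xf$.
\end{theorem}

\section{Conclusion}\label{section:conclusion}

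The asymptotic optimality of the RRG follows from a geometric fact: almost
surely, a given clear path from the initial state is a limit of paths of
the graph, in a norm that controls length. Rounding waypoints to their
nearest samples proves this for the original radii, and rounding in
stages proves it whenever $n r_n^d\to\infty$.

Both constructions rely on the graph keeping its edges. They do not apply
as they stand to RRT$^*$, where the order of the samples
matters~\cite{revisit}.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{theorem:main}}

\subsubsection*{Outline of the proof}
Fix a clear path $\sigma$ starting at $\xinit$, with Lipschitz constant
$L$. First, all late samples near $\sigma$ are shown to become vertices.
Second, $\sigma$ is approximated by a polygon through such samples. The
cost is considered only at the end.

\subsubsection*{Samples that become vertices}

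\begin{lemma}\label{lemma:steer}
There are $\rho>0$ and an almost surely finite time $T$ with the
following properties. The set $U$ of points at distance at most $\rho$
from $\sigma$ lies in $\Xf$, and each $\xi_i\in U$ with $i>T$ is a vertex
of $G_i$.
\end{lemma}

\begin{proof}
Choose $\rho\le\eta/4$ so that all points within $6\rho$ of $\sigma$ are
in $\Xf$. Cover $U$ by balls $B_0,\dots,B_K$ of radius $2\rho$ centered
on $\sigma$, with $B_0$ centered at $\sigma(0)$ and consecutive centers
at most $\rho$ apart.

Suppose that a sample falls in a ball $B_k$ that already contains a
vertex. Its nearest vertex is then within $4\rho\le\eta$ of it, and both
lie in the concentric ball of radius $6\rho$, which is free. Hence the
sample itself is inserted.

Now $B_0$ contains the vertex $\sigma(0)$, and almost surely each
$B_k\cap B_{k+1}$ receives infinitely many samples. By induction on $k$,
all the balls contain vertices after some finite time $T$.
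\end{proof}

\subsubsection*{Construction of the approximating polygon}

\begin{lemma}\label{lemma:approx}
Let $\gamma>\gamma_L$. Almost surely, for every $\varepsilon>0$ the RRG
has a path $\pi$ with $\pi(0)=\sigma(0)$ and
$\|\pi-\sigma\|<\varepsilon$.
\end{lemma}

\begin{proof}
Since $n^{1/d}r_{2n}\to\infty$ and $r_{2n}\to0$, there are integers
$m=m(n)\to\infty$ with
$$
m\,n^{-1/d}\to0\qquad\text{and}\qquad m\,r_{2n}\to\infty .
$$
Put $x_0=\sigma(0)$. For $1\le j\le m$, let $x_j$ be the point nearest to
$\sigma(j/m)$ among $\xi_{n+1},\dots,\xi_{2n}$, and let
$R_j=|x_j-\sigma(j/m)|$. Let $\pi_n$ be the polygon with corners $x_j$ at
the times $j/m$. For $0\le t\le\rho$,
\begin{equation}\label{eq:tail}
\PP(R_j>t)=(1-\alpha t^d)^n\le e^{-\alpha n t^d}.
\end{equation}

\emph{The polygon lies in the graph.} Put $q=(r_{2n}-L/m)/2$, so that
$q\sim r_{2n}/2$, and take $n$ large enough that $q>0$ and
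$r_{2n}\le\rho$. Let $A_n$ be the event that $T\le n$ and all $R_j\le q$.
On $A_n$, every $x_j$ is a vertex of $G_{2n}$ by
Lemma~\ref{lemma:steer}. Moreover,
$|x_j-x_{j-1}|\le2q+L/m=r_{2n}$, and both points lie in the free ball
$\Ball_{\sigma(j/m),\rho}$. By (E), $\pi_n$ is a path of $G_{2n}$.

By~\eqref{eq:radius}, $\alpha nq^d\sim\beta\log n$, where
$$
\beta=\frac{\gamma}{2^{d+1}\mu(\Xf)}>\frac{d+1}{2d}>\frac1d .
$$
Evaluating~\eqref{eq:tail} at $t=q$ therefore gives
$$
\PP(A_n^c)\le\PP(T>n)+m\,n^{-\beta+o(1)}\to0 .
$$

\emph{The polygon is close to $\sigma$.} By (P1),
$\|\pi_n-\sigma^{(m)}\|\le2\sum_jR_j$. Integrating~\eqref{eq:tail} gives
\begin{align*}
\EE\big[\|\pi_n-\sigma^{(m)}\|\,\mathbf{1}_{A_n}\big]
&\le2m\int_0^q e^{-\alpha nt^d}\,dt\\
&=O(m\,n^{-1/d})\to0 .
\end{align*}
Fix $\varepsilon>0$. By Markov's inequality and (P2), the probability
that $A_n$ holds and $\|\pi_n-\sigma\|<\varepsilon$ tends to one. Almost
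surely, then, this happens for some $n$. Finally, let $\varepsilon$ run
through $1,1/2,1/3,\dots$
\end{proof}

\subsubsection*{Convergence of the cost}
Given $\varepsilon>0$, Assumption~\ref{assumption:robust} provides a
clear feasible $\sigma$ with $c(\sigma)<c^*+\varepsilon$. Since $\Xg$ is
open and $c$ is continuous, every path in $\Xf$ close enough to $\sigma$
also ends in $\Xg$ and costs less than $c^*+\varepsilon$. By
Lemma~\ref{lemma:approx}, $c^*\le\Y_\infty<c^*+\varepsilon$ almost
surely. Letting $\varepsilon\to0$ along a sequence proves the
theorem.\hfill$\square$

\subsection*{Proof of Theorem~\ref{theorem:radius}}

Only Lemma~\ref{lemma:approx} involved the radii, so it is enough to
prove its conclusion when $nr_n^d\to\infty$. Note that
$ns_n^d\to\infty$ as well: $nr_k^d\ge kr_k^d$ is large for all large
$k\le n$, and $nr_k^d\to\infty$ for each of the finitely many other
$k\ge2$.

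\subsubsection*{Construction of the polygon}
Fix $\theta\in(0,1/2]$ and an integer $M$ with
$e^{-\alpha M(\theta L)^d}\le1/14$. For an integer $m$ and $k\ge0$, put
$$
h_k=\frac{L}{2^km},\qquad n_k=M(2^km)^d .
$$
The product $n_{k+1}(2h_k)^d$ depends on neither $k$ nor $m$. Hence, for
all large $m$, we have $2h_0\le\rho$ and $2h_k\le s_{n_{k+1}}$ for every
$k$.

Start from $\sigma^{(m)}$. Call its first corner \emph{pinned} and the
other $m$ corners \emph{loose}. Round $k=0,1,\dots$ has two steps.
\begin{enumerate}
\item Each loose corner within $\theta h_k$ of a sample $\xi_i$ with
$n_k<i\le n_{k+1}$ moves to the first such sample and becomes pinned.
\item Each side that still has a loose end is cut into four equal parts
by three new loose corners. This does not change the path.
\end{enumerate}

At the start of round $k$, a side with a loose end has length at most
$h_k$. This is true for $k=0$. In round $k$, step~1 stretches such a side
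to at most $(1+2\theta)h_k\le2h_k$, and step~2 cuts it into parts of
length at most $h_{k+1}$ unless both its ends are pinned.

The initial polygon is pointwise within $h_0$ of $\sigma$, and round $k$
moves each point by at most $\theta h_k$. Since
$h_0+\sum_k\theta h_k\le\rho$, all the polygons, and all the balls
searched in step~1, lie in $U$.

\subsubsection*{Termination}
Round $k$ uses at least $n_k$ fresh samples. Given the earlier rounds, a
loose corner therefore stays loose with probability at most
$e^{-\alpha n_k(\theta h_k)^d}\le1/14$. If it does, it accounts for at
most seven loose corners in the next round: itself, and three on each
side. Thus the number $N_k$ of loose corners at the start of round $k$
satisfies
$$
\EE[N_k]\le2^{-k}m .
$$
Almost surely, all corners are pinned after finitely many rounds. Let
$\pi$ be the resulting polygon.

\subsubsection*{The probability that the polygon is a good path}
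Suppose that $T\le n_0$. Consider a side of $\pi$, and let $k$ be the
first round after which both its ends are pinned. The side lies in $U$
and has length at most $2h_k\le s_{n_{k+1}}$, and its ends are vertices
of $G_{n_{k+1}}$ by Lemma~\ref{lemma:steer}. By (E), $\pi$ is a path of
the RRG.

By (P1), whatever the value of $T$,
$$
\EE\,\|\pi-\sigma^{(m)}\|\le\sum_{k\ge0}2\theta h_k\,\EE[N_k]
\le3\theta L .
$$
For large $m$, (P2) gives $\|\sigma^{(m)}-\sigma\|<\varepsilon/2$. The
probability that the RRG has no path from $\sigma(0)$ within
$\varepsilon$ of $\sigma$ is then at most
$\PP(T>n_0)+6\theta L/\varepsilon$. Let $m\to\infty$, and then
$\theta\to0$.\hfill$\square$

\subsection*{Proof of Lemma~\ref{lemma:assumptions}}

(i) Let $\Delta=\|\pi-\sigma\|$, and let $\ell_\pi(t)$ and
$\ell_\sigma(t)$ be the lengths traveled up to time $t$. They differ by
at most $\Delta$. Given $\tau$, choose $t$ with
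$\ell_\pi(t)=\tau\ell_\pi(1)$. Then $\bar\pi(\tau)=\pi(t)$ is within
$\Delta$ of $\sigma(t)$, and
$$
|\sigma(t)-\bar\sigma(\tau)|
\le|\ell_\sigma(t)-\tau\ell_\sigma(1)|\le2\Delta .
$$
So (L) gives $|c(\pi)-c(\sigma)|\le3\kappa\Delta$. For the line integral
$\int_0^1g(\pi)|\dot\pi|\,dt$, note that $\Delta\to0$ implies
$g\circ\pi\to g\circ\sigma$ uniformly and $|\dot\pi|\to|\dot\sigma|$ in
$L^1$.

(ii) Let $\lambda$ run along a free segment and back, and let $\lambda^k$
repeat it $k$ times. Then (A) and (L) give
$$
(k-1)\,c(\lambda)=c(\lambda^k)-c(\lambda)\le\kappa\operatorname{diam}X
$$
for all $k$, which contradicts $c(\lambda)>0$.

(iii) Let $\Xf$ be the union of two closed unit balls that touch at one
point $p$, inside a larger open ball $X$. Let $\xinit$ be the center of
the first, and $\Xg$ the interior of the second. The instance is feasible
and satisfies (S). A free segment that starts at a vertex $v\ne p$ of the
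first ball and meets the second must contain $p$. The sample that
produces it thus lies on the line through $v$ and $p$, an event of
probability zero. By induction, almost surely no vertex ever lies in the
second ball.\hfill$\square$

\subsection*{Proof of Theorem~\ref{theorem:spacing}}

\subsubsection*{Construction of an inward vector field}
Let $Z$ be the set of centers of the open balls of radius $\delta$
contained in $\Xf$. It is compact, so by (S) each point of $\Cl(\Xf)$ is
within $\delta$ of a point of $Z$.

For $x\in\partial\Xf$, let $v_x$ be the unit vector opposite to the axis
of the cone at $x$. If $z\in Z$ and $|z-x|\le\delta$, then
$|z-x|=\delta$ and $\langle v_x,z-x\rangle>0$, since otherwise the cone
would meet the open ball about $z$. By compactness of $Z$, there are
$b_x>0$ and an open ball $O_x$ about $x$ such that
$\langle v_x,z-y\rangle\ge b_x$ whenever $y\in O_x$, $z\in Z$ and
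$|z-y|\le\delta$. If $\xinit$ is an interior point, take $O_x$ small
enough to miss it.

Cover $\partial\Xf$ by finitely many of these balls $O_j$, with vectors
$v_j$, and let $b$ be the least of their constants. Let $\varphi_j$ be a
positive multiple of the distance to the complement of $O_j$, scaled so
that $\Phi=\sum_j\varphi_j\le1$. The field $W=\sum_j\varphi_jv_j$ is
Lipschitz. For $y\in\Cl(\Xf)$, $z\in Z$ with $|z-y|\le\delta$, and
$0<t<b$,
\begin{align}
|y+tW(y)-z|^2&\le\delta^2-2tb\,\Phi(y)+t^2\Phi(y)^2\nonumber\\
&\le\delta^2-tb\,\Phi(y).\label{eq:inward}
\end{align}
So $y+tW(y)$ is interior to $\Xf$ if $\Phi(y)>0$. If $\Phi(y)=0$, then
$y$ is already interior and $W(y)=0$.

Fix $\varepsilon>0$ and a path $\sigma$ in $\Cl(\Xf)$ from $\xinit$ to
$\Xg$ with $c(\sigma)<c^*+\varepsilon$. The paths
$\sigma_t=\sigma+t\,W\circ\sigma$ are clear, and converge to $\sigma$ in
norm as $t\to0$. If $\xinit$ is interior, they start at $\xinit$. In that
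case Assumption~\ref{assumption:robust} holds, and
Theorem~\ref{theorem:radius} applies.

\subsubsection*{The first edge from a boundary state}
Now let $\xinit\in\partial\Xf$, and let $B\subset\Xf$ be a closed ball of
radius $\delta$ containing it. We claim that, almost surely, $\xinit$ is
joined to samples in $\Int B$ arbitrarily close to it.

If $x={\tt Steer}(v,\xi)\ne\xi$, where $v$ is the vertex nearest to
$\xi$, then $|x-\xinit|\ge|\xi-v|-|\xi-x|=\eta$. So every inserted vertex
closer than $\eta$ to $\xinit$ is a sample.

Put $a=n^{-1/d}$. Let $H_n$ be the event that exactly one of
$\xi_1,\dots,\xi_n$ lies in $\Ball_{\xinit,3a}$, and that it lies in
$\Ball_{\xinit,a}\cap\Int B$. If $3a<\eta$, this sample has $\xinit$ as
its nearest vertex and is joined to it. The probability $p_n$ of
$\Ball_{\xinit,a}\cap\Int B$ satisfies $np_n\to\alpha/2$, so for large
$n$
$$
\PP(H_n)\ge np_n\,(1-3^d\alpha/n)^{n-1}
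$$
is bounded away from zero. Hence $\PP(\limsup_nH_n)>0$. The
Hewitt--Savage law~\cite{hs} states that an event determined by an
i.i.d.\ sequence, and invariant under its finite permutations, has
probability zero or one. It applies to $\limsup_nH_n$, and the claim
follows.

\subsubsection*{Completion of the path}
Parametrize $\sigma$ so that it rests at $\xinit$ during $[0,1/2]$. Then
$\sigma_t$ rests at $x_t=\xinit+tW(\xinit)$, which is in $\Int B$
by~\eqref{eq:inward}. For $u\in\Int B$, let $\sigma_{t,u}$ go straight
from $\xinit$ to $u$ during $[0,1/4]$, go straight to $x_t$ during
$[1/4,1/2]$, and then follow $\sigma_t$. Its part after time $1/4$ is
clear, and
$$
\|\sigma_{t,u}-\sigma\|\le|u-\xinit|+|x_t-u|+t\,\|W\circ\sigma\| .
$$
Fix $t$ so small that $\sigma_{t,u}$ is feasible and costs less than
$c^*+\varepsilon$ for all $u\in\Int B$ near enough to $\xinit$. By the
claim, almost surely some $\xi_i$ is such a point $u$ and is adjacent to
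$\xinit$ in $G_i$.

For each fixed $i$, condition on values of $\xi_1,\dots,\xi_i$ for which
this occurs. The proofs of Lemma~\ref{lemma:steer} and
Theorem~\ref{theorem:radius} require of the clear path only that it start
at a vertex, and they use only the randomness of late samples. They
therefore apply to the clear part of $\sigma_{t,u}$. Prefixing the edge
from $\xinit$ to $u$ yields paths of the RRG that converge to
$\sigma_{t,u}$. Hence $\Y_\infty<c^*+\varepsilon$ almost surely, and
$\varepsilon$ was arbitrary.\hfill$\square$

\end{document}
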